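# Volume and Complexity in Program Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clift, Murfet and Wallbridge state that the real log canonical threshold of a synthesis problem is at most $\frac12(M+N)$ times its Kolmogorov complexity, where $M$ and $N$ count states and symbols. We show that with their definitions this is false. We prove the inequality with constant $1$ for their loss, and with the original constant $\frac12$ for the smoothed loss used in later work. Both constants are optimal. The proof is elementary and comes down to measuring a corner of a product of simplices.

## 1. Introduction

Why should a Bayesian learner prefer short programs? In Solomonoff's theory the preference is built into the prior (Solomonoff, 1964). Clift, Murfet and Wallbridge (2021), hereafter CMW, found a geometric reason that applies even to a uniform prior. They place the codes of Turing machines with $M$ states and $N$ symbols in a continuous space $W$. A short program leaves many coordinates of $W$ free, so many parameters behave almost as it does.

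The real log canonical threshold (RLCT) $\lambda$ measures this effect. The main theorem of CMW (Theorem 4.1) asserts that a deterministic synthesis problem $q$ of Kolmogorov complexity $\mathfrak c(q)$ satisfies

$$\lambda\le \tfrac12(M+N)\,\mathfrak c(q). \tag{1}$$

Their proof exhibits a set of solutions of codimension $(M+N)\mathfrak c(q)$ and applies a theorem of Watanabe bounding the RLCT by half the codimension.

This note gives a direct argument in its place. **We do not prove (1) as printed, because it is false.** The factor $\frac12$ comes from quadratic vanishing of the loss. Here the solutions lie on the boundary of $W$, where the loss can vanish linearly. One must either drop the factor or modify the statistical model, and a single argument handles both repairs.

### 1.1. Contributions

The idea of leaving the unused part of a code free is due to CMW. We add the following.

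- We prove $\lambda\le(M+N)\mathfrak c(q)$ under the hypotheses of CMW, and we prove (1), with its constant, for the smoothed loss (Theorem 4.1). The proof in Appendix A uses no analyticity, derivatives or submanifolds, and no theorem of singular learning theory.
- We compute a zeta function in closed form for which (1) reads $4\le 7/2$ (Example 5.1).
- We prove a lower bound on $\lambda$ and deduce that neither constant in Theorem 4.1 can be reduced (Proposition 5.2 and Example 5.3).

## 2. Preliminaries

**Singular learning theory.** For a probability measure $\varphi$ on $W$ and a measurable loss $F:W\to[0,\infty]$, put

$$\lambda(F)=\sup\Big\{\gamma\ge0:\int_W F^{-\gamma}\,d\varphi<\infty\Big\}. \tag{2}$$

Following Watanabe (2009), CMW define the RLCT as minus the largest pole of the meromorphic continuation of $\zeta(z)=\int F^z\,d\varphi$. This agrees with (2) by a classical theorem of Landau, whose proof is recalled in Appendix C. Reading the RLCT from the volumes of sublevel sets is also standard (Watanabe, 2009; Lau et al., 2023).

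**Bounds by codimension.** The result invoked by CMW is Watanabe (2009, Theorem 7.3). The closest argument to ours that we know is Treisman (2026, Lemma 2.1). It proves the bound by half the codimension for sums of squares on an open set, using the mean value theorem and the volume of a tube. We use the same principle of finding a large set on which the loss is small. In our setting a scaled simplex takes the place of the tube, and the loss is estimated by discarding nonnegative terms.

**Boundary points.** It is well known that the gradient of a log-likelihood need not vanish at a true parameter on the boundary, and that this changes the asymptotics (Bochkina & Green, 2014). Later work on noisy Turing machines mixes the output distributions with a little uniform noise, which makes the loss comparable to a squared error (Murfet & Troiani, 2025, §2.2; Snikkers et al., 2026). For antecedents see Clift & Murfet (2018, §7) and Waring (2021). We know of no earlier counterexample to (1), although we have not been able to consult Waring's thesis.

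## 3. The Synthesis Model

Fix an alphabet $\Sigma$ of size $N$ containing a blank $\square$, a set $Q$ of $M\ge2$ states containing an initial state $\mathrm{init}$, and a running time $t\ge1$. Write $\Delta X$ for the simplex of probability distributions on $X$. The parameter space is

$$W=\prod_{j\in\Sigma\times Q}\Delta\Sigma\times\Delta Q\times\Delta\{-1,0,1\},$$

and $\varphi$ is the uniform probability measure on it. For each pair $j$, a point $w$ has three *entries* $w_j^\Sigma,w_j^Q,w_j^D$, giving the symbol to write, the next state and the move. The vertices of $W$ form the set $W^{code}$ of ordinary transition tables. A code *consults* $j=(\sigma,s)$ at a step in which it reads $\sigma$ in state $s$.

We recall the dynamics from CMW (Appendix I). A configuration consists of $S\in\Delta Q$ and of $Y_i\in\Delta\Sigma$ for $i\in\mathbb Z$, with positions measured from the head. Order the pairs $j=(\sigma,s)$ as on the description tape and put

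$$\alpha_j=Y_0(\sigma)S(s),\qquad \pi_j=\alpha_j\prod_{l>j}(1-\alpha_l),\qquad \pi_*=\prod_l(1-\alpha_l).$$

Then $\sum_j\alpha_j=1$ and, by telescoping, $\pi_*+\sum_j\pi_j=1$. The written symbol, the next state and the move have distributions

$$\tilde Y_0=\pi_*Y_0+\sum_j\pi_jw_j^\Sigma,\qquad S'=\pi_*S+\sum_j\pi_jw_j^Q,\qquad D=\pi_*\delta_0+\sum_j\pi_jw_j^D, \tag{3}$$

where $\delta_0$ is the point mass at the move $0$. With $\tilde Y_i=Y_i$ for $i\ne0$, the next tape is

$$Y_i'=\sum_{e\in\{-1,0,1\}}D(e)\,\tilde Y_{i+e}. \tag{4}$$

Start in state $\mathrm{init}$ with the head on the first letter of a word $x$ and the remaining squares blank. The model $p(\cdot\,|x,w)$ is the state distribution after $t$ steps. For a code $u$, equations (3) and (4) describe the ordinary run, whose final state we denote by $u(x)$.

**Definition 3.1.** A *deterministic synthesis problem* $q$ is given by a distribution $q(x)$ on $\Sigma^*$ and a function $f:\Sigma^*\to Q$, with $q(\cdot\,|x)$ the point mass at $f(x)$. Below, $x$ always ranges over the support of $q(x)$, which may be infinite. A *classical solution* is a code $u$ with $u(x)=f(x)$ for all $x$. The error probability and the Kullback–Leibler loss are

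$$h_x(w)=1-p(f(x)|x,w),\qquad K(w)=-\sum_xq(x)\log\big(1-h_x(w)\big).$$

The RLCT in (1) is $\lambda=\lambda(K)$.

**Definition 3.2.** For $0<\mu<1$, let $p_\mu=(1-\mu)p+\mu/M$ and $q_\mu=(1-\mu)q+\mu/M$ be the smoothed conditional distributions on $Q$. The *smoothed loss* and its RLCT are

$$K_\mu(w)=\sum_xq(x)\,D_{KL}\big(q_\mu(\cdot\,|x)\,\big\Vert\, p_\mu(\cdot\,|x,w)\big),\qquad \lambda_\mu=\lambda(K_\mu).$$

The losses $K$ and $K_\mu$ have the same zeros. Murfet and Troiani merge all incorrect outputs before smoothing, which gives the same threshold $\lambda_\mu$ (Remark B.2).

## 4. Kolmogorov Complexity

Suppose the inputs are words over $\Sigma_{input}\subseteq\Sigma$. Consider a machine with alphabet $\Sigma'\subseteq\Sigma$, containing $\Sigma_{input}$ and the blank, and with states $Q'\subseteq Q$, containing $\mathrm{init}$. Filling in the rest of its table arbitrarily gives a code. The *Kolmogorov complexity* $\mathfrak c(q)$ is the least value of $|\Sigma'||Q'|$ for which such a code is a classical solution. If there is none, then $\mathfrak c(q)=\infty$ and there is nothing to bound, so we assume from now on that one exists.

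**Theorem 4.1.** *For every deterministic synthesis problem $q$ and every $0<\mu<1$,*

$$\lambda\le(M+N)\,\mathfrak c(q)\qquad\text{and}\qquad\lambda_\mu\le\tfrac12(M+N)\,\mathfrak c(q).$$

Appendix A contains the complete proof. The idea is to allow an error of probability at most $\varepsilon$ in each entry that a shortest solution uses. Such parameters have prior mass exactly $\varepsilon^{d}$, where $d=(M+N)\mathfrak c(q)$. On this set $K=O(\varepsilon)$ and $K_\mu=O(\varepsilon^2)$, which gives the bounds $d$ and $d/2$.

**Remark 4.2.** The proof allows $\mathfrak c(q)$ to be replaced by the number of pairs that any one classical solution actually consults. In particular, (1) holds as printed whenever some classical solution consults at most $\mathfrak c(q)/2$ pairs.

**Remark 4.3.** One can also recover (1) by keeping $K$ and changing the prior. Give each simplex the Dirichlet distribution with all parameters $\frac12$. On the set just described, $d$ of the barycentric coordinates are at most $\varepsilon$, so the density is at least a constant times $\varepsilon^{-d/2}$. The mass of the set is then at least a constant times $\varepsilon^{d/2}$, and the same proof gives the bound $d/2$.

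## 5. Examples

The first example refutes (1) directly from the definition by poles.

**Example 5.1 (`idle`).** Take $N=2$, $M=5$ and $t=1$. Let the empty word be the only input, with $\Sigma_{input}=\emptyset$, and let the required output be $\mathrm{init}$. One symbol and one state suffice, so $\mathfrak c(q)=1$.

By (3) we have $K=-\log\theta$, where $\theta=w^Q_{(\square,\mathrm{init})}(\mathrm{init})$. Under the uniform prior, $\theta$ has density $4(1-\theta)^3$ on $[0,1]$. Substituting $\theta=e^{-v}$ gives

$$\zeta(z)=4\int_0^\infty v^z e^{-v}(1-e^{-v})^3\,dv=4\,\Gamma(z+1)\big(1-3\cdot2^{-z-1}+3\cdot3^{-z-1}-4^{-z-1}\big).$$

The Gamma factor has simple poles at $z=-1,-2,\dots$. The last factor vanishes at $z=-1,-2,-3$ and equals $-6$ at $z=-4$. The largest pole is therefore $-4$, and

$$\lambda=4>\tfrac72=\tfrac12(M+N)\,\mathfrak c(q).$$

The example locates the gap in the original argument. CMW (§2) infer from $K\ge0$ that $\nabla K$ vanishes at every solution. That inference is valid at interior points, but here $dK/d\theta=-1$ at $\theta=1$.

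The failure does not depend on an empty input, a constant output or a short run. To see this we use a lower bound. For a classical solution $u$, let $J_t(u)$ be the set of pairs that $u$ consults at step $t$ on some input. Let $\ell(q)$ be the minimum of $|J_t(u)|$ over all classical solutions.

**Proposition 5.2.** $\ \lambda=2\lambda_\mu\ge(M-1)\,\ell(q)$.

This is proved in Appendix B. It is not needed for Theorem 4.1.

**Example 5.3 (`countA`).** Let $\Sigma_{input}$ consist of $k\ge2$ nonblank letters, one of them $A$, and let $\Sigma=\Sigma_{input}\cup\{\square\}$. Take $Q=\{0,\dots,M-1\}$ with $\mathrm{init}=0$, and fix $2\le m\le\min(M,t)$. The input is uniform on the words $x_1\cdots x_t$ over $\Sigma_{input}$, and $f(x)$ is the number of $A$'s modulo $m$. A machine that moves right and counts is a solution, so $\mathfrak c(q)\le(k+1)m$.

Let $u$ be any classical solution. Its head cannot read the last letter before step $t$. It must read that letter at step $t$, since changing the letter to or from $A$ changes $f(x)$. The pair consulted at that step therefore has symbol $x_t$, and its next state under $u$ is $f(x)$. As $t\ge m$, all $km$ values of $(x_t,f(x))$ occur. Hence $\ell(q)\ge km$, and Proposition 5.2 gives

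$$\frac{\lambda}{(M+N)\,\mathfrak c(q)}\ \ge\ \frac{k}{k+1}\cdot\frac{M-1}{M+k+1}. \tag{5}$$

For $k=2$ and $M=14$ the right side is $26/51>\frac12$. Thus (1) fails for parity ($m=2$) at every running time $t\ge2$. It also fails for $m=M=14$ and $t\ge14$, where every state is needed.

Finally, take $m=2$ and $M=k^2$, and let $k\to\infty$. The right side of (5) tends to $1$. Since $\lambda=2\lambda_\mu$, neither $1$ nor $\frac12$ in Theorem 4.1 can be replaced by a smaller absolute constant.

## 6. Discussion

The central insight of CMW stands: program length bounds the RLCT, up to a factor depending only on the universal machine. The bound follows from the volume of a corner of $W$, and its constant records how the loss charges for errors. The original loss is linear in a small error probability and has optimal constant $1$. The smoothed loss is quadratic in it and has optimal constant $\frac12$.

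## A. Kolmogorov Complexity: Proofs

Put $R=(4MN+2)^t$. Say that $w$ *agrees with a code $u$ to level $a$ at $j$* if each of its three entries at $j$ gives weight at least $a$ to the value prescribed by $u$.

**Lemma A.1.** *Let $0\le a\le1$, and suppose $w$ agrees with a code $u$ to level $a$ at every pair that $u$ consults on input $x$. Then $p(u(x)|x,w)\ge a^R$. Moreover, at step $t$ the pair $j$ consulted by $u$ has $\pi_j\ge a^R$.*

*Proof.* Run $w$ and $u$ side by side. Call a distribution in the run of $w$ *$b$-correct* if it gives weight at least $b$ to the corresponding value in the run of $u$.

Suppose $S$ and all $Y_i$ are $b$-correct with $b\le a$, and let $j$ be the pair that $u$ now consults. Then $\alpha_j\ge b^2$, and $1-\alpha_l\ge\alpha_j$ for $l\ne j$, so $\pi_j\ge b^{2MN}$. Keeping only the term $j$ in (3) shows that $\tilde Y_0$, $S'$ and $D$ are $b^{2MN+1}$-correct. Keeping only the move made by $u$ in (4) then shows that the whole next configuration is $b^{4MN+2}$-correct. Both claims follow by induction, starting from $b=a$. ∎

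*Proof of Theorem 4.1.* Let $u$ be a classical solution attaining $\mathfrak c(q)$. It consults only pairs in $J=\Sigma'\times Q'$. Put $d=(M+N)|J|=(M+N)\mathfrak c(q)$. For $0<\varepsilon\le\frac12$, let $B_\varepsilon$ be the set of $w$ that agree with $u$ to level $1-\varepsilon$ at every $j\in J$.

The points of a simplex giving weight at least $1-\varepsilon$ to a vertex form a copy of that simplex scaled by $\varepsilon$. The three simplices at $j$ have total dimension $(N-1)+(M-1)+2=M+N$. Hence

$$\varphi(B_\varepsilon)=\varepsilon^d.$$

On $B_\varepsilon$, Lemma A.1 gives $1-h_x\ge(1-\varepsilon)^R$ for all $x$. Therefore $h_x\le R\varepsilon$ and $K\le-R\log(1-\varepsilon)\le2R\varepsilon$.

For the smoothed loss, $\log v\le v-1$ gives $D_{KL}(q_\mu\Vert p_\mu)\le\sum_y(q_\mu-p_\mu)^2/p_\mu$. Since $p_\mu\ge\mu/M$ and $\sum_y|q_\mu-p_\mu|\le2h_x$, we have everywhere on $W$

$$K_\mu\le\frac{4M}{\mu}\sum_xq(x)h_x^2. \tag{6}$$

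So $K_\mu\le C\varepsilon^2$ on $B_\varepsilon$, with $C=4MR^2/\mu$.

Integrating over $B_\varepsilon$ alone gives, for $\gamma>0$,

$$\int_W K^{-\gamma}d\varphi\ge(2R)^{-\gamma}\varepsilon^{d-\gamma},\qquad\int_W K_\mu^{-\gamma}d\varphi\ge C^{-\gamma}\varepsilon^{d-2\gamma}.$$

Let $\varepsilon\to0$. The first integral is infinite for $\gamma>d$, and the second for $\gamma>d/2$. By (2), $\lambda\le d$ and $\lambda_\mu\le d/2$. ∎

## B. Lower Bounds: Proofs

By (3) and (4), information travels towards the head by at most one square per step. The function $h_x$ is thus determined by $f(x)$ and the first $t$ squares of the input. In particular only finitely many distinct functions $h_x$ occur. Put $h=\max_xh_x$.

**Lemma B.1.** $\ \lambda=\lambda(h)=2\lambda_\mu$.

*Proof.* Choose one input for each distinct function $h_x$, and let $\kappa>0$ be the least probability of a chosen input. Since $-\log(1-v)\ge v$, we have $K\ge\kappa h$ everywhere. Where $h\le\frac12$ we also have $K\le2h$. Where $h>\frac12$, both $K^{-\gamma}$ and $h^{-\gamma}$ are bounded. So $\lambda=\lambda(h)$.

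Pinsker's inequality says that Kullback–Leibler divergence is at least twice the square of total variation distance. For $q_\mu(\cdot\,|x)$ and $p_\mu(\cdot\,|x,w)$ this distance is $(1-\mu)h_x$. Together with (6), this gives

$$2\kappa(1-\mu)^2h^2\le K_\mu\le\frac{4M}{\mu}h^2.$$

Hence $\lambda_\mu=\lambda(h^2)=\frac12\lambda(h)$. ∎

**Remark B.2.** If the incorrect outputs are merged before smoothing, then (6) and the last display hold with $2$ in place of $M$. The squared error $H=\sum_xq(x)h_x^2$ of Murfet & Troiani (2025) satisfies $\kappa h^2\le H\le h^2$. Both losses therefore have threshold $\lambda_\mu$.

*Proof of Proposition 5.2.* By Lemma B.1 it suffices to show $\lambda(h)\ge r$, where $r=(M-1)\ell(q)$. Put $a=1/\max(M,N,3)$ and take $0<\varepsilon<a^R$. Suppose $h(w)\le\varepsilon$. Choosing a most probable value in each entry of $w$ gives a code $u$ with which $w$ agrees to level $a$ at every pair.

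This code is a classical solution, since $u(x)\ne f(x)$ would give $h_x(w)\ge a^R$ by Lemma A.1. Let $j\in J_t(u)$ be consulted at step $t$ on input $x$. The next state $u_j^Q$ prescribed by $u$ is then $f(x)$. By (3) and Lemma A.1,

$$\varepsilon\ge h_x(w)\ge\pi_j\big(1-w_j^Q(u_j^Q)\big)\ge a^R\big(1-w_j^Q(u_j^Q)\big).$$

For a fixed $u$, this confines at least $\ell(q)$ entries to corners of $\Delta Q$, each of mass $(\varepsilon/a^R)^{M-1}$. Summing over $u$,

$$\varphi(h\le\varepsilon)\le|W^{code}|\,(\varepsilon/a^R)^{r}.$$

It follows that $\int h^{-\gamma}d\varphi=\gamma\int_0^\infty\varepsilon^{-\gamma-1}\varphi(h\le\varepsilon)\,d\varepsilon$ is finite for $0<\gamma<r$. ∎

## C. Poles and Integrability

For completeness we recall Landau's argument (see Widder, 1941, Chapter II) that (2) agrees with the definition by poles. Let $F$ be $K$ or $K_\mu$, and let $\rho$ be the supremum in (2), which is finite by Appendix A.

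Each $h_x$ is a polynomial, and it is nonzero at a code that always enters a wrong state. So $F>0$ almost everywhere. All positive powers of $F$ are integrable: $K_\mu$ is bounded, and Lemma A.1 gives $K(w)\le-R\log a(w)$, where $a(w)$ is the least barycentric coordinate of $w$. Hence $\int_{F>1}F^z\,d\varphi$ is entire, and $g(z)=\int_{F\le1}F^z\,d\varphi$ is holomorphic for $\operatorname{Re}z>-\rho$.

Suppose $g$ extended holomorphically to a neighbourhood of $-\rho$. Its Taylor series at $z_0=1-\rho$ would then converge at $z_0-\tau$ for some $\tau>1$. By monotone convergence,

$$\int_{F\le1}F^{z_0-\tau}d\varphi=\sum_{n\ge0}\frac{\tau^n}{n!}\int_{F\le1}F^{z_0}(-\log F)^n\,d\varphi=\sum_{n\ge0}\frac{(-\tau)^n}{n!}g^{(n)}(z_0)<\infty.$$

Since $z_0-\tau<-\rho$, this contradicts the definition of $\rho$. The meromorphic continuation of $\zeta$ therefore has its largest pole at $-\rho$. ∎
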